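# The Price of a Straggler: Sharp Delay Exponents for Asynchronous Online Change Detection in Uncertain Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Online change detection (OCD) in a networked system should tolerate errors in the system matrix, and it should not have to wait for slow workers. We show that meeting both requirements is exponentially more expensive than meeting either one. Consider $L$ regions with uncertain matrices and arbitrary states, and an attack that at every instant moves some region at least a distance $\rho$ from its attack-free range. At false alarm period $\gamma$, the minimax delay is of order $K\log\gamma$. With known matrices, $K=O(\rho^{-4})$ even if the master hears one worker per sample. With ellipsoidal uncertainty and all workers heard, $K$ is at most quasi-polynomial in $1/\rho$. If a single straggler is dropped from each sample, then $K=\exp(\Theta(\rho^{-2}))$, whatever the shape and size of the full-dimensional uncertainty sets. For ellipsoidal sets we determine the constant in the exponent and give a detector that attains it. We obtain a similar law when every sample is delivered but the time alignment between workers is lost.

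## 1. Introduction

An online change detector should react quickly while rarely raising a false alarm. In power grids and wireless networks, this must be done with unknown states, an imprecise system matrix, and measurements spread over workers of unequal speed.

Huang et al. (2024) brought these difficulties together in Triadic-OCD. They compute a robust CUSUM increment by an asynchronous method in which the master proceeds once $S$ of the $L$ workers have replied. Their guarantees concern this inner optimization, and every worker still contributes to every sample. This leaves open the statistical question behind their work: **how quickly can a robust detector react if it really does not wait for stragglers?**

One might expect that losing one reading in $L$ costs a constant factor. We prove that the cost is exponential. Our contributions are as follows.

- **An exponential barrier.** For all full-dimensional uncertainty sets and every $S<L$, the minimax delay is $\exp(\Theta(\rho^{-2}))\log\gamma$. The lower bound applies to all stopping rules.
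- **The exact exponent.** Suppose region $l$ has a norm ball of radius $r_l$ around a matrix with least singular value $\sigma_l$. Order the regions so that $\sigma_l/r_l$ increases. For $S\in\{1,2,L-1\}$ with $S<L$, the delay is $\exp((\kappa_S+o(1))/\rho^2)\log\gamma$, where
$$\sum_{l=S}^{L}\operatorname{sech}^2\Big(\frac{\sigma_l\sqrt{\kappa_S}}{2r_l}\Big)=1.$$
For the remaining $S$ we give two-sided bounds.
- **Lost alignment and bounded states.** If workers report unordered batches of $\tau$ samples, the delay grows at least exponentially in $\tau$ until it saturates at the exponent $\kappa_1$. If the states are bounded, dropping a straggler still costs a stretched exponential.

## 2. Related Work

Li et al. (2015) and Zhang & Wang (2018) detect false data injection with a known system matrix. Huang et al. (2024) allow the matrix to be uncertain but prove no delay bound. The closest later work is RoS-Guard (Zhu et al., 2025). Its false alarm guarantee needs a threshold proportional to $\gamma$, so its delay guarantee is linear in $\gamma$.

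Minimax robust detection usually relies on least favorable distributions (Unnikrishnan et al., 2011; Hou et al., 2023) or on convex hypotheses (Cao et al., 2016). Our sets of means are not convex, and their convex hulls overlap. Information bounds for decentralized detection with specified distributions are given by Mei (2005). We know of no earlier result on how matrix uncertainty and asynchrony interact in the delay.

Several of our tools are borrowed.

- The two sequential arguments in Lemma B.1 are standard (Lai, 1998; Shin et al., 2024).
- Matching characteristic functions or moments is a classical route to lower bounds (Fan, 1991; Cai & Low, 2011; Wu & Yang, 2020).
- Extremal functions of $\sqrt{x^2-b^2}$ are classical in one dimension (see Logan, 1988), as are rapidly decaying band-limited kernels (Ingham, 1934).
- Covering a probability space by events of limited independence is studied by Benjamini et al. (2012). The pairwise case is solved by Ramachandra & Natarajan (2023).
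- Clearing the denominators of the approximants of Newman (1964) is due to Beigel et al. (1995). Klivans & Servedio (2008) obtained quasi-polynomial margins in this way, and Bun & Juvekar (2026) prove related limitations. Our bound for $S=L$ adapts this device and serves as a baseline.

The main new ingredient is a band-limited function on a quadratic cone that attains the one-dimensional extremal value (Lemma 4.4). We combine it with the tools above so that the upper and lower exponents meet.

## 3. Problem Statement

At time $t$, worker $l\in\{1,\dots,L\}$, where $L\ge2$, observes
$$y_l^{(t)}=m_l^{(t)}+n_l^{(t)}\in\mathbb R^{M_l},\qquad m_l^{(t)}=H_l^{(t)}\theta_l^{(t)}+a_l^{(t)}.$$
The noise vectors are independent standard Gaussians. The matrices $H_l^{(t)}\in\mathcal U_l$, the states $\theta_l^{(t)}\in\mathbb R^{N_l}$ and the attacks $a_l^{(t)}$ are unknown deterministic sequences. Letting the matrix vary matches the statistic of Huang et al. (2024), which maximizes over it separately at each instant. Put
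$$\mathcal C_l=\{H\theta:H\in\mathcal U_l,\ \theta\in\mathbb R^{N_l}\},\qquad \mathcal A_l=\{m:\operatorname{dist}(m,\mathcal C_l)\ge1\}.$$

Before the change time $t_a$ all attacks vanish. Afterwards,
$$\max_l\ \operatorname{dist}(m_l^{(t)},\mathcal C_l)\ge\rho\qquad\text{for every }t\ge t_a. \tag{1}$$
Since $\mathcal C_l$ is a cone, (1) says that $m_l^{(t)}/\rho\in\mathcal A_l$ for some $l$. The attacked region may change with $t$.

We consider two protocols.

- **Quorum $S$.** At each instant the master receives the samples of a uniformly random set of $S$ workers, independent of everything else. This is the set of the $S$ fastest workers when latencies are i.i.d. and continuous. The other samples are dropped.
- **Batches of length $\tau$.** Every $\tau$ instants, each worker sends the unordered collection of its last $\tau$ samples. This determines every local sum or histogram over the batch.

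For a possibly randomized stopping rule $T$ of the master, let $\mathrm{FAP}(T)$ be the infimum of $\mathbb ET$ over attack-free sequences. Let $\mathrm{ADD}(T)$ be the supremum of $\mathbb E[T-t_a+1\mid T\ge t_a]$ over $t_a$ and all sequences obeying (1). Define
$$D(\gamma,\rho)=\inf_{\mathrm{FAP}(T)\ge\gamma}\mathrm{ADD}(T),\qquad K(\rho)=\limsup_{\gamma\to\infty}\frac{D(\gamma,\rho)}{\log\gamma}.$$
We write $K_S$ and $K^{(\tau)}$ for the two protocols. All our bounds also hold for the lower limit. Throughout, $\rho$ is small, and the positive constants $c,C$ do not depend on $\rho$, $\gamma$ or $\tau$.

## 4. Band-Limited Reformulation

We use two levels of generality for the uncertainty.

**Assumption 4.1.** Each $\mathcal U_l$ has nonempty interior, and each $\mathcal A_l$ is nonempty.

This allows column-wise polyhedra, column-wise ellipsoids and budgeted (D-norm) polytopes.

**Assumption 4.2.** For each $l$, we have $M_l>N_l$ and
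$$\mathcal U_l=\{\bar H_l+E_l\Delta G_l:\|\Delta\|\le1\},$$
where $E_l,G_l$ are invertible and the norm is spectral or Frobenius. Every member of $\mathcal U_l$ has full column rank.

Under Assumption 4.2, $m\in\mathcal C_l$ exactly when $|E_l^{-1}(m-\bar H_l\theta)|^2-|G_l\theta|^2\le0$ for some $\theta$. The rank condition makes this expression strictly convex in $\theta$. Minimizing it gives
$$\mathcal C_l=\{m:m^T\Sigma_lm\le0\},\qquad \Sigma_l=\big(E_lE_l^T-\bar H_l(G_l^TG_l)^{-1}\bar H_l^T\big)^{-1}.$$
The matrix $\Sigma_l$ is nonsingular and indefinite. Let $\alpha_l$ be its least positive eigenvalue and $-\beta_l$ its most negative one. Put
$$b_l=\sqrt{1+\alpha_l/\beta_l},\qquad p_l(k)=\operatorname{sech}^2(b_lk/2).$$
For the ball $\|H-\bar H_l\|\le r_l$, this gives $b_l=\sigma_{\min}(\bar H_l)/r_l$.

Order the regions so that $b_1\le\dots\le b_L$. For $S<L$, define $\kappa_S>0$ as the unique solution of
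$$\sum_{l=S}^Lp_l(\sqrt{\kappa_S})=1. \tag{2}$$

Let $\mathcal B_k$ be the class of bounded continuous real functions whose Fourier transform is supported in the ball $|\xi|\le k$. The first lemma gives the cost of estimating such a function of the mean.

**Lemma 4.3.** For $u\in\mathcal B_k$ there is a function $\tilde u$ with $\mathbb E\tilde u(m+n)=u(m/\rho)$ for all $m$, and
$$\|\tilde u\|_\infty\le\|u\|_\infty\exp\Big(\frac{k^2}{2\rho^2}+C\Big(1+\frac k\rho\Big)\Big).$$

The next two lemmas separate $\mathcal A_l$ from $\mathcal C_l$, first by one function and then by a ratio. Both hold under Assumption 4.2, for any fixed $\eta>0$.

**Lemma 4.4.** For every $k>0$ there is a nonnegative $u_l\in\mathcal B_k$ with $u_l\ge1$ on $\mathcal A_l$ and $u_l\le p_l(k)+\eta$ on $\mathcal C_l$.

**Lemma 4.5.** There are $g_l,h_l\in\mathcal B_\rho$, bounded by $\exp(C\log^2(1/\rho))$, with $g_l\ge0$ and $h_l\ge1$, such that $g_l/h_l\ge1$ on $\mathcal A_l$ and $g_l/h_l\le\eta$ on $\mathcal C_l$.

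The proofs are in Appendix A.

## 5. Asynchronous Distributed Method

The functions of Lemma 4.5 are cheap to estimate. However, clearing the denominator $h_l$ forces worker $l$ into every term. A quorum of $S$ therefore leaves room for $S-1$ ratios, which we assign to the most uncertain regions.

Let $S<L$. Fix $k>\sqrt{\kappa_S}$ and $\eta>0$ with $\sum_{l\ge S}p_l(k)+(L+1)\eta\le1$. Define
$$F=\Big(\prod_{j<S}h_j\Big)\Big(\sum_{j<S}\frac{g_j}{h_j}+\sum_{l\ge S}u_l-1+\eta\Big), \tag{3}$$
where each function with index $l$ is evaluated at $m_l/\rho$. By Lemmas 4.4 and 4.5, $F\le0$ without an attack, and $F\ge\eta$ under (1).

Expanding (3) gives $L+1$ products. Each product involves at most $S$ workers, has one factor per worker involved, and contains at most one factor $u_l$.

Replace each factor by its estimate from Lemma 4.3. Keep a product only if all its workers have replied, and divide it by the probability of that event. By independence, the resulting sum $Z$ satisfies
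$$\mathbb EZ=F,\qquad |Z|\le B:=\exp\Big(\frac{k^2}{2\rho^2}+\frac C\rho\Big). \tag{4}$$

**Algorithm 1.** Start from $V=0$. At each instant:

1. Each worker $j<S$ sends $\tilde g_j(y_j)$ and $\tilde h_j(y_j)$. Each worker $l\ge S$ sends $\tilde u_l(y_l)$.
2. The master forms $Z$ from the first $S$ replies.
3. It updates $V\leftarrow\max(V,0)+\log\big(1+\eta Z/(2B^2)\big)$ and stops if $V\ge\log\gamma$.

Each transmitted number can be replaced by a random sign whose mean is that number divided by the sup norm of the function. After rescaling, (4) is unchanged. Thus two bits per worker and sample suffice.

## 6. Theoretical Analysis

**Theorem 6.1 (Exponential barrier).** Under Assumption 4.1, for every $S<L$,
$$c\rho^{-2}\le\log K_S(\rho)\le C\rho^{-2}.$$
If instead every $\mathcal U_l$ is a single matrix, then $K_S(\rho)=O(\rho^{-4})$ for every $S\ge1$.

**Theorem 6.2 (Exact exponent).** Suppose Assumption 4.2 holds, and let $\rho\to0$.

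1. If all workers are heard, then $\log K_L=O(\log^2(1/\rho))$.
2. If $S<L$ and $S\in\{1,2,L-1\}$, then
$$\lim_{\rho\to0}\rho^2\log K_S(\rho)=\kappa_S.$$
3. For every $S<L$, all limit points of $\rho^2\log K_S$ lie in $[\kappa_{L-1},\kappa_S]$. If all $b_l$ equal $b$, they are also at least $b^{-2}\operatorname{arcosh}^2(2\lfloor L/(S+1)\rfloor-1)$.

For equal $b_l$, equation (2) gives $\kappa_S=b^{-2}\operatorname{arcosh}^2(2(L-S)+1)$. The exponent for one straggler is therefore $b^{-2}\operatorname{arcosh}^23$, however many workers there are. For fixed $S$, the ratio of the upper bound in part 3 to its last lower bound tends to one as $L\to\infty$.

**Theorem 6.3 (Lost alignment).** Suppose Assumption 4.2 holds and $\log\tau=o(\rho^{-2})$. Then
$$c\min\{\tau,\rho^{-2}\}-C\le\log K^{(\tau)}\le C\min\{\tau\log^2(1/\rho),\rho^{-2}\}.$$
If also $\rho^2\tau\to\infty$, then $\rho^2\log K^{(\tau)}\to\kappa_1$.

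The lower bounds above use both very small and very large states. Excluding such states does not remove the barrier.

**Theorem 6.4 (Bounded states).** Let each $\mathcal U_l$ be compact and convex with nonempty interior. Restrict $\theta_l$, also in the definition of $\mathcal C_l$, to a nonempty compact set not containing $0$. Then for every $S<L$,
$$\log K_S(\rho)\ge c\rho^{-1/2}\log(1/\rho).$$

The theorems are proved in Appendices B and C. The proofs also give the following.

- The quorum lower bounds hold even if the master chooses the $S$ workers from its past observations.
- Theorem 6.1 holds when regions share states, provided each region also has a state of its own.
- In Theorem 6.2(2), $D(\gamma,\rho)\ge\gamma/33$ whenever $\log\gamma\le\kappa_S/\rho^2-C/\rho$. In this range no detector beats a timer by more than a constant factor.

## 7. Numerical Example

Take four regions, the number used in the experiments of Huang et al. (2024), with norm balls of a common relative radius $r/\sigma$. Theorem 6.2 then covers every quorum.

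| Workers heard per sample | $\lim\rho^2\log K_S$ |
|---|---|
| 4 | $0$ |
| 3 | $(r/\sigma)^2\operatorname{arcosh}^23\approx3.107\,(r/\sigma)^2$ |
| 2 | $(r/\sigma)^2\operatorname{arcosh}^25\approx5.255\,(r/\sigma)^2$ |
| 1 | $(r/\sigma)^2\operatorname{arcosh}^27\approx6.938\,(r/\sigma)^2$ |

These values are evaluations of (2), not simulations. The lower-order factors of Algorithm 1 have not been optimized.

## 8. Conclusion

With uncertain system matrices and an attack that moves between regions, time-aligned readings from all workers are exponentially more useful than readings from all but one. The exact exponent remains open for $3\le S\le L-2$ and for sets outside Assumption 4.2. Our lower bounds use matrices that vary within their uncertainty sets, so they do not apply to a matrix known to be constant.

## Impact Statement

The lower bounds describe attacks on monitors that always drop their slowest workers. They also point to a defense. If the master waits for everyone on a random fraction $\lambda$ of the instants, the construction for Theorem 6.2(1) gives $K\le\lambda^{-2}\exp(O(\log^2(1/\rho)))$.

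## Appendix A. Proofs for Section 4

We work in one region and drop its index. We use the Paley–Wiener–Schwartz theorem together with the Phragmén–Lindelöf principle, in the following form. An entire function belongs to $\mathcal B_k$ if it is real and bounded on $\mathbb R^M$ and is $O(e^{(k+\epsilon)|z|})$ on $\mathbb C^M$ for every $\epsilon>0$.

Fix a smooth function $\vartheta$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Write $\operatorname{sinc}x=\sin x/x$.

**Proof of Lemma 4.3.** Define $\Gamma$ by $\hat\Gamma(\xi)=e^{|\xi|^2/2}\vartheta(|\xi|-k/\rho)$, and put $\tilde u=u(\cdot/\rho)*\Gamma$. The product $\hat\Gamma(\xi)e^{-|\xi|^2/2}$ equals $1$ near the spectrum of $u(\cdot/\rho)$, so $\tilde u$ is unbiased. By Cauchy–Schwarz and Plancherel, $\|\Gamma\|_1$ is at most a constant times the Sobolev norm of $\hat\Gamma$ of order $M$. That norm is at most a polynomial in $k/\rho$ times $e^{(k/\rho+2)^2/2}$. ∎

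From now on Assumption 4.2 holds. Rescale $\Sigma$ so that $\beta=1$, and put $q(m)=m^T\Sigma m$. Then $q(m)\ge-|m|^2$ and $b^2=1+\alpha$. Let $v$ be a unit eigenvector with eigenvalue $-1$.

**Lemma A.1.**

1. On $\mathcal A$, we have $q(m)\ge b^2$ and $q(m)\ge c(1+|m|)$.
2. There is $m^*\in\mathcal A$ such that $m^*+xv\in\mathcal C$ whenever $|x|\ge b$.
3. Let $R\ge1$. For every $m\in\mathcal A$ of sufficiently large norm, there is $z$ with $\operatorname{dist}(z,\mathcal C)\ge R$ and $|m-z|\le R-1$.

*Proof.* (1) Write the projection of $m$ onto the positive eigenspaces as $se$, with $s>0$ and $|e|=1$. Put $\alpha'=q(e)\ge\alpha$ and $y=\sqrt{q(m)}\le s\sqrt{\alpha'}$. Choose the sign of $v$ so that $\langle m,v\rangle\ge0$, and set
$$m'=m+\frac{y}{1+\alpha'}\big(v-\sqrt{\alpha'}\,e\big).$$
Then
$$q(m')\le y^2\Big(1-\frac{2\alpha'}{1+\alpha'}+\frac{\alpha'^2-1}{(1+\alpha')^2}\Big)=0.$$
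Hence $1\le|m-m'|=y/\sqrt{1+\alpha'}$, which gives $q(m)\ge b^2$.

Next, $q\ge0$ on the closed unit ball around $m$. A unit step in the direction $-\Sigma m$ gives $q(m)\ge2|\Sigma m|-\|\Sigma\|$. Since $\Sigma$ is nonsingular and $q(m)\ge1$, the second bound follows.

(2) Let $e$ be a unit eigenvector for $\alpha$, and put $m^*=(b/\sqrt\alpha)e$. Then $q(m^*+xv)=b^2-x^2$. If $se+m'\in\mathcal C$ with $m'\perp e$, then $|m'|^2\ge\alpha s^2$. The squared distance of this point from $m^*$ is therefore at least
$$(s-b/\sqrt\alpha)^2+\alpha s^2\ge\frac{b^2}{1+\alpha}=1.$$

(3) If $\operatorname{dist}(m,\mathcal C)\ge R$, take $z=m$. Otherwise let $m_0$ be a nearest point of $\mathcal C$. Then $q(m_0)=0$, and $|\Sigma m_0|\ge R$ when $|m|$ is large. Moreover $m=m_0+s\nu$, with $\nu=\Sigma m_0/|\Sigma m_0|$ and $1\le s<R$. Whenever $|x-R\nu|<R$,
$$q(m_0+x)\ge2R\langle\nu,x\rangle-|x|^2>0.$$
So $z=m_0+R\nu$ has the required properties. ∎

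**Proof of Lemma 4.4.** The function $p(k)\cosh^2(k\sqrt q/2)$ satisfies the required inequalities, but it is unbounded. We first construct bounded substitutes and then treat distant points.

*Step 1: bounded substitutes.* Let $w_j=(2j-1)\pi/k$, and define
$$\Phi_n(m)=\prod_{j=1}^{n}\Big(1+\frac{q(m)}{w_j^2}\Big)\prod_{j>n}\Big(1-\frac{|m|^2}{w_j^2}\Big).$$
Factor $\cos(kw/2)=A_1(w)A_2(w)$, where $A_1$ and $A_2$ are the products of $1-w^2/w_j^2$ over $j\le n$ and over $j>n$.

The second factor of $\Phi_n$ is $A_2(|m|)=O(|m|^{-2n})$, so $\Phi_n$ is bounded. The entire extension of that factor is at most $\cosh(k|z|/2)$ in modulus. Thus $\Phi_n\in\mathcal B_{k/2}$. Also, $\Phi_n\to\cosh(k\sqrt q/2)$ locally uniformly as $n\to\infty$.

We claim that $|\Phi_n|\le1$ on $\mathcal C$. There $\Phi_n=A_1(w)A_2(r)$, where $w=\sqrt{-q(m)}\le r=|m|$. Put $w_*=2n\pi/k$. The function $A_2$ is positive and decreasing on $[0,w_*]$. The function $|A_1|$ is increasing on $[w_*,\infty)$. Finally, $|A_1(w_*)A_2(w_*)|=1$.

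If $r\le w_*$, then $|A_1(w)A_2(r)|\le|A_1(w)A_2(w)|\le1$.

If $r>w_*$, then $|A_1(w)|\le|A_1(r)|$. This is clear when $w\ge w_*$. When $w<w_*$, it follows from
$$|A_1(w)|\le\frac1{A_2(w)}\le\frac1{A_2(w_*)}=|A_1(w_*)|.$$
So $|\Phi_n|\le|A_1(r)A_2(r)|\le1$, and the claim is proved.

*Step 2: distant points.* For $R\ge1$, let
$$\Omega(x)=\operatorname{sinc}^{2M}\Big(\frac{k}{2M}\sqrt{|x|^2-R^2}\Big).$$
This is a nonnegative integrable member of $\mathcal B_k$, and $\int_{|x|\ge R}\Omega\le CR^M$. For $|x|\le R-\frac12$ the square root is imaginary with modulus at least $\sqrt{R/2}$. Hence $\Omega(x)\ge ce^{c\sqrt R}$ there.

Convolve $\Omega$ with the indicator of $Y=\{z:\operatorname{dist}(z,\mathcal C)\ge R\}$. The result lies in $\mathcal B_k$ and is at most $CR^M$ on $\mathcal C$.

Now let $m\in\mathcal A$ have large norm. By Lemma A.1(3) with $R+\frac14$ in place of $R$, the set $Y$ contains a ball of radius $\frac14$ lying within distance $R-\frac12$ of $m$. So the convolution is at least $ce^{c\sqrt R}$ at $m$.

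Take $R$ large and normalize. We obtain a nonnegative $u_\infty\in\mathcal B_k$ with $u_\infty\le\eta/2$ on $\mathcal C$, and $u_\infty\ge1$ on $\mathcal A$ outside a bounded set.

*Step 3: combination.* On $\mathcal A$ we have $\cosh^2(k\sqrt q/2)\ge1/p(k)$ by Lemma A.1(1). Therefore $u=(p(k)+\eta/2)\Phi_n^2+u_\infty$ has all the required properties for large $n$. ∎

**Proof of Lemma 4.5.** Fix $n$ with $4^{1-n}+9^{-n}\le\eta$, and let
$$\Pi(s)=\prod_{i\ge0}(1+2^{-i}s)^{2n}.$$
This function is entire and nonnegative on $\mathbb R$, and $|\Pi(s)|\le\exp(C\log^2(2+|s|))$. For $s\ge0$ we have $\Pi(-s)\le\Pi(s)$. For $s\ge1$, some $2^{-i}s$ lies in $[1,2]$, so
$$\Pi(s)\ge4^n,\qquad\Pi(-s)\le9^{-n}\Pi(s). \tag{5}$$

Let $\psi$ be the probability density proportional to $\prod_{i\ge1}\operatorname{sinc}^2(|x|/(4i^2))$. It lies in $\mathcal B_1$. The factors with $8i^2\le|x|$ are at most $\frac14$, so $\psi(x)\le Ce^{-c\sqrt{|x|}}$.

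Put $\omega(z)=1+|z|+|q(z)|$. Then $\omega(m)\le C(1+|m-z|)^2\omega(z)$ for all $m,z$. Define
$$\Psi_\pm(m)=\int\rho^M\psi(\rho(m-z))\,\Pi(\pm s)\,dz,\qquad s=\frac{q(m)}{\rho^5\omega(z)}.$$

With $x=\rho(m-z)$, we have $|s|\le C\rho^{-7}(1+|x|)^2$. Hence $\Psi_\pm\le\exp(C\log^2(1/\rho))$, and the range $|x|>1/\rho$ contributes $o(1)$ uniformly in $m$. For each $z$ the integrand is a nonnegative member of $\mathcal B_\rho$. So $\Psi_\pm\in\mathcal B_\rho$ by Fubini's theorem.

On $\mathcal C$ we have $s\le0$, so $\Psi_+\le\Psi_-$.

On $\mathcal A$, Lemma A.1(1) gives $q(m)\ge c\,\omega(m)$. Thus $s\ge c/\rho\ge1$ whenever $|x|\le1/\rho$. By (5), $\Psi_+\ge4^n/2$ and $\Psi_-\le9^{-n}\Psi_++1$. Together these give $1+\Psi_-\le\eta\Psi_+$.

Take $g=\eta\Psi_+$ and $h=1+\Psi_-$. ∎

## Appendix B. Three Lemmas for the Delay Bounds

A *round* is one instant under the quorum protocol and one batch under the batch protocol. In the next lemma, time is counted in rounds. Converting from batches to instants multiplies $K$ by $\tau$, since a partial batch adds at most $\tau$ to the delay.

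**Lemma B.1.**

1. Suppose a statistic $Z$ of one round satisfies $|Z|\le B$, has mean at most $0$ without an attack, and has mean at least $\delta>0$ under (1). Then $D\le4(B/\delta)^2(1+\log\gamma)$.
2. Suppose there are priors on the attack-free means and on the attacked means of one round for which the laws of the master's data satisfy $\chi^2(\mathbb P_1\|\mathbb P_0)\le\zeta$. Then every $T$ with $\mathrm{FAP}(T)\ge\gamma$ satisfies $\gamma\le4ne^{n\zeta}$, where $n=\lceil2\,\mathrm{ADD}(T)\rceil$. In particular $K\ge1/(2\zeta)$, and $D\ge\gamma/33$ for $\gamma\le1/\zeta$.

*Proof.* (1) Let $X_t=1+\delta Z_t/(2B^2)$, and run CUSUM with increments $\log X_t$ and threshold $\log\gamma$. Put $R_0=0$ and $R_t=(1+R_{t-1})X_t$. Then $R_t\ge e^{V_t}$, and $R_t-t$ is a supermartingale when there is no attack. Optional stopping gives $\mathbb ET\ge\gamma$.

After the change, $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$ gives $\mathbb E\log X_t\ge\delta^2/(4B^2)$. The increments are at most $1$, and $V_t$ is at least their sum since the change. Optional stopping gives the delay bound.

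(2) Draw the means independently in each round. The constraints on FAP and ADD remain valid after averaging over the means. We may assume $n<\gamma$.

There is $j\ge0$ with $\mathbb P_0(T>jn)>0$ and
$$\mathbb P_0\big(T\le(j+1)n\mid T>jn\big)\le n/\gamma,$$
since otherwise $\mathbb E_0T<n\sum_{j\ge0}(1-n/\gamma)^j=\gamma$.

If the change occurs at $jn+1$, Markov's inequality shows that the same conditional probability is at least $\frac12$. The likelihood ratio of these $n$ rounds has conditional second moment at most $(1+\zeta)^n$. By Cauchy–Schwarz, $\frac14\le(n/\gamma)e^{n\zeta}$.

Letting $\gamma\to\infty$ gives $K\ge1/(2\zeta)$. If $\gamma\le1/\zeta$, then $n\ge\gamma/(4e)$, and we conclude using $n\le3\,\mathrm{ADD}(T)$. ∎

The next lemma shows that one region can conceal an attack on exactly the fraction of instants that appears in Lemma 4.4.

**Lemma B.2.** Fix $b,k>0$. There are probability laws $P,Q$ on $\mathbb R$ such that $P$ is supported on $\{|x|\ge b\}$ and $Q(\{0\})=\operatorname{sech}^2(bk/2)$, with the following property. If $f_P,f_Q$ are the densities of $\rho x+n$, with $n\sim N(0,1)$ and $x$ drawn from $P$ or $Q$, then
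$$\sup_y\Big|\frac{f_Q(y)}{f_P(y)}-1\Big|\le\epsilon:=\exp\Big(-\frac{k^2}{2\rho^2}+\frac C\rho\Big).$$

*Proof.* For $j\in\mathbb Z$, put $x_j=\sqrt{b^2+j^2\pi^2/k^2}$. For $|\xi|\le k$, the function
$$W(w)=\frac{\cos(\xi\sqrt{w^2+b^2})-1}{w^2+b^2}$$
is entire, lies in $\mathcal B_k$, and is $O(w^{-2})$ on $\mathbb R$. Its Fourier transform is continuous and so vanishes at every odd multiple of $k$. Poisson summation gives
$$\sum_j(-1)^j\,\frac{\cos(\xi x_j)-1}{x_j^2}=0\qquad(|\xi|\le k). \tag{6}$$

Let $\mu_0$ and $\mu_1$ be the sums of $(\delta_{x_j}+\delta_{-x_j})/(2x_j^2)$ over even and odd $j$. By the partial fraction expansions of $\coth$ and $\tanh$, their masses are
$$z_0=\frac k{2b}\coth\frac{bk}2,\qquad z_1=\frac k{2b}\tanh\frac{bk}2.$$
Set $P=\mu_0/z_0$ and $Q=(\mu_1+(z_0-z_1)\delta_0)/z_0$. Then $Q(\{0\})=\operatorname{sech}^2(bk/2)$. By (6), the characteristic functions of $P$ and $Q$ agree on $[-k,k]$.

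Consequently $f_Q(y)-f_P(y)=\int\phi_1(y-\rho x)\,d(Q-P)(x)$, where
$$\hat\phi_1(\xi)=e^{-\xi^2/2}\big(1-\vartheta(|\xi|-k/\rho+2)\big).$$
This transform vanishes for $|\xi|\le k/\rho-1$. Hence
$$(1+y^2)|\phi_1(y)|\le\|\hat\phi_1\|_1+\|\hat\phi_1''\|_1\le e^{-k^2/(2\rho^2)+C/\rho}.$$
For each integer $i$, the measure $P+Q$ gives mass at most $C/(1+i^2)$ to $\{x:\rho x\in[i,i+1]\}$. So $(1+y^2)|f_Q(y)-f_P(y)|$ obeys a bound of the same form.

Finally, for every $y$, the law $P$ has an atom $x$ with $|\rho x-y|\le1$. Its mass is at least $c\rho^2/(1+y^2)$. Thus $f_P(y)\ge c\rho^2/(1+y^2)$, and the claim follows. ∎

The last lemma schedules the concealed attacks so that some region is always attacked.

**Lemma B.3.** Let $1>p_1\ge\dots\ge p_L>0$ and $S<L$. Suppose that either $S\in\{1,2\}$ and $\sum_{l\ge S}p_l=1$, or $S=L-1$ and $p_{L-1}+p_L\ge1$. Then there is a random nonempty set $I\subseteq\{1,\dots,L\}$ such that the events $\{l\in I\}$ have probabilities $p_l$ and any $S$ of them are independent.

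*Proof.* For $S=1$, take $I=\{l\}$ with probability $p_l$.

For $S=2$, mix three cases.

- With probability $(1-p_1)p_l$, take $I=\{l\}$, for each $l\ge2$.
- With probability $p_1(1-p_1)$, take $I=\{1\}$.
- With probability $p_1^2$, include each $l\ge1$ independently with probability $p_l/p_1$.

Each $l$ is then included with probability $p_l$, and each pair $l\ne l'$ with probability $p_lp_{l'}$.

For $S=L-1$, put
$$\mathbb P(I=J)=\prod_{l=1}^L(1-p_l)\cdot\Big(\prod_{l\in J}\frac{p_l}{1-p_l}-(-1)^{|J|}\Big).$$
This vanishes at $J=\emptyset$. It is nonnegative, because any two of the odds $p_l/(1-p_l)$ have product at least $1$. The alternating term cancels when any one coordinate is summed out, which leaves the product law. ∎

## Appendix C. Proofs of the Theorems

**The common lower bound.** Suppose each region has a point $m_l^*\in\mathcal A_l$, a unit vector $v_l$ and a number $b_l>0$ such that
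$$m_l^*+xv_l\in\mathcal C_l\qquad\text{for }|x|\ge b_l. \tag{7}$$
Suppose also that $k$ is such that there is a random nonempty set $I$ with $S$-wise independent memberships of probabilities $\operatorname{sech}^2(b_lk/2)$.

Take $P_l,Q_l$ from Lemma B.2, and give region $l$ the mean $\rho(m_l^*+x_lv_l)$.

- Before the change, draw the $x_l\sim P_l$ independently. All means are attack-free by (7).
- After the change, draw $I$ and set $x_l=0$ for $l\in I$. Draw the other $x_l$ independently from $Q_l$ conditioned on $x_l\ne0$. Since $I$ is nonempty, (1) holds.

After the change, any $S$ of the $x_l$ are independent with laws $Q_l$. Only the component of $y_l$ along $v_l$ depends on $x_l$. So for every set of $S$ workers, the $\chi^2$ divergence is at most $(1+\epsilon^2)^S-1$. Lemma B.1(2) gives
$$\log K_S\ge k^2/\rho^2-C/\rho. \tag{8}$$
The bound on the divergence holds for every set of workers, so the argument also allows that set to be chosen from past data.

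**Proof of Theorem 6.1.** The possible values of one column of $H_l$ form a subset of $\mathcal C_l$ with nonempty interior. Choose a unit vector $v_l$ interior to the cone they generate, and any $m_l^*\in\mathcal A_l$. Since $m_l^*+xv_l=x(v_l+m_l^*/x)$, condition (7) holds for large $b_l$. If states are shared, use the column of a private state and set all other states to zero.

Choose $k>0$ so small that all $\operatorname{sech}^2(b_lk/2)$ are at least $\frac12$. Lemma B.3 gives $(L-1)$-wise independence, and hence $S$-wise independence. The lower bound follows from (8).

For the upper bound, let $u_l$ be twice the convolution of $k^{M_l}\psi(k\,\cdot)$ with the indicator of $\{\operatorname{dist}(\cdot,\mathcal C_l)\ge\frac12\}$. Then $u_l\in\mathcal B_k$ is nonnegative. For a large fixed $k$, we have $u_l\ge1$ on $\mathcal A_l$ and $u_l\le1/(2L)$ on $\mathcal C_l$. Estimate $F=\sum_lu_l-\frac12$ as in Section 5, and apply Lemma B.1(1).

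If the matrices are known, let $y_l^\perp$ be the component of $y_l$ orthogonal to $\mathcal C_l$, and let $d_l$ be the codimension. The bounded score $1-2^{d_l/2}e^{-|y_l^\perp|^2/2}$ has mean $1-e^{-|m_l^\perp|^2/4}$. Its sum over the workers heard has mean $0$ without an attack and at least $c\rho^2$ under (1). Lemma B.1(1) gives $K_S=O(\rho^{-4})$. ∎

**Proof of Theorem 6.2.** For part 1, use Lemma 4.5 with $\eta=1/(2L)$ and
$$F=\Big(\prod_lh_l\Big)\Big(\sum_l\frac{g_l}{h_l}-\frac12\Big).$$
Then $F\le0$ without an attack and $F\ge\frac12$ under (1). By Lemma 4.3 with $k=\rho$, it has an unbiased estimate bounded by $\exp(C\log^2(1/\rho))$. Apply Lemma B.1(1).

Now let $S<L$. By (4) and Lemma B.1(1), $\limsup\rho^2\log K_S\le k^2$ for every $k>\sqrt{\kappa_S}$. This proves the upper bounds in parts 2 and 3.

For the lower bounds, Lemma A.1(2) supplies (7) with the $b_l$ of Section 4. If $S\in\{1,2,L-1\}$, then Lemma B.3 applies at $k=\sqrt{\kappa_S}$ by (2), and (8) completes part 2. The set $I$ constructed for $L-1$ serves for every $S<L$, which gives the bound $\kappa_{L-1}$.

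Finally, let all $b_l$ equal $b$, and put $n=\lfloor L/(S+1)\rfloor$. The last claim is trivial if $n=1$. Otherwise choose $k$ with $\operatorname{sech}^2(bk/2)=1/n$, and split the workers into $S+1$ groups of size at least $n$.

If workers were marked independently with probability $1/n$, each group would contain a mark with probability at least $\frac12$. Apply Lemma B.3 to these $S+1$ probabilities to select a nonempty set of groups. Inside each selected group, draw independent marks conditioned on there being at least one. The marked set is nonempty and has $S$-wise independent memberships of probability $1/n$. Apply (8) with $bk=\operatorname{arcosh}(2n-1)$. ∎

**Proof of Theorem 6.3.** For the first upper bound, estimate (3) with $S=1$ from all workers and average over the batch. This average depends only on the unordered samples. Lemma B.1(1) gives
$$\log K^{(\tau)}\le(\kappa_1+o(1))\rho^{-2}+\log\tau.$$

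For the second, take $\eta=1/(2L)$ and $F=(\prod h)(\sum g/h-\tau/2)$, where the product and the sum run over all $L\tau$ means in the batch. Then $F\le0$ without an attack, and $F\ge\tau/2$ in an attacked batch. Its unbiased estimate is symmetric in each worker's samples and is bounded by $\exp(C\tau\log^2(1/\rho))$. Lemma B.1(1) gives $\log K^{(\tau)}\le C\tau\log^2(1/\rho)$.

For the lower bound, fix $0<k<\sqrt{\kappa_1}$, so that $\sum_lp_l(k)>1$. Parametrize the means as in the common lower bound. Before the change, draw all $L\tau$ values independently from the laws $P_l$.

After the change, draw them independently from the laws $Q_l$, conditioned on the event $\mathcal E$ that at least $\tau$ of them are zero. On $\mathcal E$, each worker's values can be reordered so that every instant receives a zero. The reordered means obey (1), and the law of the master's data is unchanged. By Hoeffding's inequality, $\pi_0:=\mathbb P(\mathcal E^c)\le e^{-c\tau}$.

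Let $\Lambda$ be the likelihood ratio of the ordered samples before conditioning and reordering. Let $\Lambda'\in[0,\Lambda]$ be the contribution of $\mathcal E^c$ to it. Since $\tau\epsilon\to0$, Lemma B.2 gives $\Lambda\le C$ and $\operatorname{Var}_0\Lambda\le C\tau\epsilon^2$. Also $\mathbb E_0\Lambda'^2\le C\,\mathbb E_0\Lambda'=C\pi_0$.

The conditioned law has likelihood ratio $(\Lambda-\Lambda')/(1-\pi_0)$. Forgetting the order cannot increase the divergence, so
$$\chi^2\le C(\tau\epsilon^2+e^{-c\tau}).$$
By Lemma B.1(2),
$$\log K^{(\tau)}\ge\min\{c\tau,\ k^2/\rho^2-C/\rho\}-C.$$
This is the stated lower bound. If $\rho^2\tau\to\infty$, let $\rho\to0$ and then $k\uparrow\sqrt{\kappa_1}$ to obtain the limit. ∎

**Proof of Theorem 6.4.** Fix a region and a unit vector $\nu$. Let $m_0=H\theta_0$ maximize $\langle\nu,\cdot\rangle$ over the compact set $\mathcal C_l$. The set $\mathcal U_l\theta_0$ is convex and has an interior point $m_1$. Put $v=(m_0-m_1)/2$, so that $\langle\nu,v\rangle>0$.

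The point $m_0+(x-1)v$ lies in $\mathcal C_l$ for $|x|\le1$. At $x_*=1+\rho/\langle\nu,v\rangle$, its distance from $\mathcal C_l$ is at least $\rho$.

Let $x_0,\dots,x_d$ be the extremal points of the Chebyshev polynomial $T_d$ in $[-1,1]$, and let $\ell_j$ be the Lagrange weights for evaluation at $x_*$. Their signs alternate, so $\sum_j\ell_j=1$ and $\sum_j|\ell_j|=T_d(x_*)$. Normalize the two measures
$$\sum_j\ell_j^+\delta_{x_j},\qquad\delta_{x_*}+\sum_j\ell_j^-\delta_{x_j}$$
to probability laws $P$ and $Q$. Their first $d$ moments agree, and $Q(\{x_*\})=2/(1+T_d(x_*))$. This mass is at least $\frac12$ for $d=\lfloor c\rho^{-1/2}\rfloor$.

Parametrize the line by arc length, with the origin at the mean of $P$. Both laws are then supported in a fixed interval $[-R,R]$. Let $\phi$ be the standard Gaussian density. Jensen's inequality gives $P*\phi\ge e^{-R^2/2}\phi$, and expansion in Hermite polynomials gives
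$$\chi^2(Q*\phi\,\|\,P*\phi)\le e^{R^2/2}\sum_{j>d}\frac{4R^{2j}}{j!}\le e^{-cd\log d}.$$
Repeat the common lower bound with these laws, using $x_*$ in place of $0$ and Lemma B.3 with $S=L-1$. This gives $\log K_S\ge c\rho^{-1/2}\log(1/\rho)$. ∎
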